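# Limits of inference from noisy degrees: The private β-model near the boundary of the degree polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to fit the β-model under ε-edge differential privacy is to add independent noise to the degrees. We determine how far this can be improved when the parameters are not assumed bounded. Let $\nu_1$ and $\nu_2$ be the $\ell_1$ and $\ell_2$ distances from the degree sequence, observed or expected, to the boundary of the degree polytope, each capped at the smallest degree variance. We take $\varepsilon\le1$ and measure the largest error in the edge log-odds, truncated at $\pm\log^2n$.

First, up to logarithmic factors, the optimal error in recovering the maximum likelihood estimate of a given graph is $1/(\varepsilon\nu_1)$. The optimal error from independently perturbed degrees is $1/(\varepsilon\nu_2)$, which can be $\sqrt n$ times larger. Each statement holds whenever its denominator is at least $\log^8n$. Second, under the same condition on $\nu_1$, the private local minimax rate for β is $\nu_1^{-1/2}+1/(\varepsilon\nu_1)$ up to logarithms.

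Third, fix ε and suppose that $\|\beta\|_\infty\le\gamma\log n$ and all degree variances are at least $\log^{11}n$. The estimator of Karwa and Slavković is uniformly consistent if $\gamma<3/4$. If $\gamma>3/4$, no estimator based on a private release of the degrees plus data-independent noise is uniformly consistent, however the noise is correlated. A private estimator built on the sorted degrees is uniformly consistent for every $\gamma<1$, which is the threshold without privacy.

## 1. Introduction and motivation

The degree sequence $d$ is sufficient for the β-model of random graphs, so a curator who must protect individual edges will naturally publish a noisy copy of it. Karwa and Slavković (2016) add discrete Laplace noise to each degree, project the result onto the graphical sequences, and solve the likelihood equations. For bounded parameters, they prove that this estimator has the same rate and limit law as the maximum likelihood estimator (MLE). They also characterize existence of the MLE by a system of linear inequalities, and they observe in simulations that accuracy suffers when $d$ nearly violates one of them.

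Later theory stays away from this boundary. Fan, Zhang and Yan (2020) allow growing parameters, but require $\max|\beta_i+\beta_j|$ to be below $(\log n)/12$. Chang et al. (2024) analyze edge flipping for bounded parameters. Mandal and Nandy (2026) give private minimax bounds for mean squared error over a fixed box. Without privacy, Chatterjee, Diaconis and Sly (2011) and Rinaldo, Petrović and Fienberg (2013) use a large slack in the inequalities to prove that the MLE exists, and Feng et al. (2026) treat sparse networks. To our knowledge, the optimal private rate at a general parameter is unknown, as is the range in which noisy degrees suffice.

We show that both are governed by the slack, measured in two different norms. One edge changes the slack of any inequality by at most two. Independent noise changes the slack of an inequality involving $N$ nodes by about $\sqrt N/\varepsilon$. The noise can therefore be negligible for every single degree and still erase the information that identifies the parameters. Our contributions are as follows; the loss and the margins $\nu_1,\nu_2$ are defined in Section 2.

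1. Theorem 1 shows that the likelihood equations are stable, and the MLE accurate, once $\nu_1$ exceeds a power of $\log n$. No bound on β is needed.

2. Theorem 2 gives matching bounds, up to logarithms, for privately recovering the MLE at each degree sequence. The rate is $1/(\varepsilon\nu_1)$ for general mechanisms and $1/(\varepsilon\nu_2)$ for arbitrary post-processing of independently perturbed degrees, provided the denominator is at least $\log^8n$.

3. Theorem 3 gives, under the same conditions and up to logarithms, the private local minimax rate at each β and the privacy error of the Karwa–Slavković estimator. That estimator can be improved by a factor of $\sqrt n$ and no more.

4. Theorem 4 and Corollary 1 show that, for fixed ε and polylogarithmic degree variances, its consistency extends to $\|\beta\|_\infty\approx\frac34\log n$. No choice of de-noising or of additive noise distribution goes further, although private estimation is possible up to $\|\beta\|_\infty\approx\log n$.

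Several tools are borrowed. Our mechanism applies the binary tree method [Dwork et al. (2010), Hay et al. (2010), Chan, Shi and Song (2011)] to the sorted degrees, whose low sensitivity was noted by Hay et al. (2009). The $\sqrt n$ loss is related to the cost of summing separately randomized bits [Beimel, Nissim and Omri (2008)]. Our local notion of optimality is in the spirit of Asi and Duchi (2020). We view Fisher information as an electrical network, as Hendrickx, Olshevsky and Saligrama (2019) do for paired comparisons. Our main lemma bounds the $\ell_1$ length of an electrical flow, a quantity that Schild, Rao and Srivastava (2018) bound on average in general graphs.

Section 2 studies the likelihood equations and Section 3 describes the classes of mechanisms. Section 4 gives the optimal rates, and Section 5 gives the example on which noisy degrees fail. Section 6 lists what remains open. All proofs are in Section 7.

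## 2. Statistical inference near the boundary

Throughout, $n$ exceeds an absolute constant, $0<\varepsilon\le1$, and $c,C$ are positive absolute constants that may change from line to line. The unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$.

### 2.1. The β-model and its polytope

Put $\sigma(t)=e^t/(1+e^t)$ and
$$\theta_{ij}=\beta_i+\beta_j,\qquad p_{ij}=\sigma(\theta_{ij}),\qquad w_{ij}=p_{ij}(1-p_{ij}).$$
We use these symbols for $i=j$ as well. In the β-model, each pair $i<j$ is independently an edge with probability $p_{ij}$. The degree $d_i$ has mean $\mu_i(\beta)=\sum_{j\ne i}p_{ij}$ and variance $v_i=\sum_{j\ne i}w_{ij}$. Write $v=\min_iv_i$.

Let $DS_n$ be the set of degree sequences of simple graphs on $n$ nodes, and let $\mathcal U=\{-1,0,1\}^n\setminus\{0\}$. For $u\in\mathcal U$, with $S=\{i:u_i=1\}$ and $T=\{i:u_i=-1\}$, define the *slack*
$$s_u(x)=|S|(n-1-|T|)-\langle u,x\rangle .$$
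If $x_i=\sum_{j\ne i}a_{ij}$ for a symmetric array $(a_{ij})$, then
$$s_u(x)=\sum_{i<j}\big[(u_i+u_j)_+(1-a_{ij})+(u_i+u_j)_-\,a_{ij}\big].\tag{2.1}$$

We use two classical facts.

- The polytope $\operatorname{Conv}(DS_n)$ equals $\{x:s_u(x)\ge0\text{ for all }u\in\mathcal U\}$, and $DS_n$ is the set of its integer points with even sum [Koren (1973), Mahadev and Peled (1995)].
- The map μ is a bijection from $\mathbb R^n$ onto the interior of this polytope [Barndorff-Nielsen (1978)].

We denote the inverse of μ by $\hat\beta$, so that $\hat\beta(d)$ is the MLE. This map commutes with permutations and preserves the order of the coordinates.

**Definition 1 (Margins).** The $\ell_1$ and $\ell_2$ distances from $\mu=\mu(\beta)$ to the boundary are
$$\kappa_1=\min_{u\in\mathcal U}s_u(\mu),\qquad \kappa_2=\min_{u\in\mathcal U}\frac{s_u(\mu)}{\|u\|_2}.$$
The *margins* of β are $\nu_q=\min(v,\kappa_q)$ for $q=1,2$. The margins of a degree sequence are those of its MLE.

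Clearly $\nu_1/\sqrt n\le\nu_2\le\nu_1$.

**Definition 2 (Loss).** Let $[t]$ be $t$ truncated to $[-\log^2n,\log^2n]$. Define the pseudometric
$$\Delta(\beta,\beta')=\tfrac12\max_{1\le i,j\le n}\big|[\beta_i+\beta_j]-[\beta'_i+\beta'_j]\big|.$$
An estimate that does not exist has infinite loss.

We always have $\Delta(\beta,\beta')\le\|\beta-\beta'\|_\infty$. If $\|\beta\|_\infty\le\frac12\log^2n-1$ and $\Delta(\beta,\beta')<1$, the terms $i=j$ show that equality holds. So Δ is the usual uniform error well beyond the range $\|\beta\|_\infty=O(\log n)$. In general, it ignores only changes in probabilities within $n^{-\log n}$ of 0 or 1.

### 2.2. Stability of the MLE

**Theorem 1.** *Let $\beta\in\mathbb R^n$ have $\nu_1\ge\log^5n$, and label the nodes so that $\beta_1\ge\dots\ge\beta_n$.*

1. *Let $r\in\mathbb R^n$ and $t=\max_k|r_1+\dots+r_k|$. If $t\le c\nu_1/\log^4n$, then $\hat\beta(\mu+r)$ exists and*
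$$\Delta(\hat\beta(\mu+r),\beta)\le Ct\log^2n/\nu_1 .$$
2. *If $\nu_1\ge C\log^7n$, then with probability at least $1-n^{-2}$ the MLE exists and*
$$\Delta(\hat\beta(d),\beta)\le C\sqrt{\log^3n/\nu_1}.$$

Part 1 tells us what a private release should preserve: the partial sums of the sorted degrees.

## 3. Edge differential privacy

A randomized mechanism is *ε-edge differentially private* if changing one edge changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. Privacy is preserved by post-processing, and the parameters of independent releases add [Dwork et al. (2006)].

Let $\operatorname{DLap}(\alpha)$ be the law on $\mathbb Z$ with mass proportional to $\alpha^{|k|}$. Suppose one edge changes an integer vector by at most $s$ in $\ell_1$. Then adding independent $\operatorname{DLap}(e^{-\varepsilon/s})$ variables to its coordinates is ε-private [Karwa and Slavković (2016), Lemma 1].

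**Definition 3 (Nodewise and additive releases).** A release $(z_1,\dots,z_n)$ is *nodewise* if:

- the $z_i$ are independent given the graph;
- the law of $z_i$ depends only on $i$ and $d_i$;
- this law changes by a factor of at most $e^{\varepsilon/2}$ when $d_i$ changes by one.

A release is *additive* if it is ε-private and equals $d+Z$, where $Z\in\mathbb R^n$ is independent of the graph.

Nodewise releases are ε-private. Additive releases may have any dependence between the coordinates of $Z$, as in the $K$-norm mechanism of Hardt and Talwar (2010).

The release $z=d+\xi$, with independent $\xi_i\sim\operatorname{DLap}(e^{-\varepsilon/2})$, is of both kinds. The Karwa–Slavković estimator is $\hat\beta_{KS}=\hat\beta(\hat d)$, where $\hat d$ is any point of $DS_n$ nearest to $z$ in $\ell_1$.

**Definition 4 (Local minimax errors).** Let $B(\beta)=\{\beta':\Delta(\beta,\beta')\le1/2\}$ and fix a class of estimators.

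- $R(\beta)$ is the infimum of those $t$ for which some estimator in the class is within $t$ of $\beta'$ with probability at least $0.9$, under every parameter $\beta'\in B(\beta)$.
- $R^*(d)$ is the infimum of those $t$ for which some estimator in the class is within $t$ of the MLE of $G$ with probability at least $0.9$, for every fixed graph $G$ whose MLE lies in $B(\hat\beta(d))$.

The subscript "all" denotes the class of ε-private estimators. The subscript "node" denotes estimators computed in any way from a nodewise release.

## 4. Optimal private estimation of the parameters

### 4.1. Releasing degrees with accurate partial sums

Let $\bar d$ be $d$ sorted in nonincreasing order. A *dyadic interval* is a subset of $\{1,\dots,n\}$ of the form $\{(a-1)2^h+1,\dots,a2^h\}$. Put $H=\lfloor\log_2n\rfloor+1$.

> **Algorithm 1.** *Input:* a graph and ε. *Output:* an integer sequence $\tilde d$.
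>
> 1. Add independent $\operatorname{DLap}(e^{-\varepsilon/4})$ noise to the degrees. Let $\pi(i)$ be the rank of node $i$ in nonincreasing order of noisy degree, breaking ties by label.
> 2. For each dyadic interval $I$, add independent $\operatorname{DLap}(e^{-\varepsilon/(4H)})$ noise to $\sum_{k\in I}\bar d_k$.
> 3. Split $\{1,\dots,k\}$ into at most $H$ dyadic intervals using the binary expansion of $k$. Let $Y_k$ be the total of their noisy sums, and let $Y_0=0$.
> 4. Put $y_k=Y_k-Y_{k-1}$ and return $\tilde d_i=y_{\pi(i)}$.

Sorting does not increase $\ell_1$ distances, so one edge changes the vector of dyadic sums by at most $2H$. Steps 1 and 2 are therefore each $\varepsilon/2$-private. Given $d$, the algorithm takes $O(n\log n)$ operations. Our estimator is $\tilde\beta=\hat\beta(\tilde d)$.

### 4.2. Recovering the MLE of a given graph

**Theorem 2 (Optimal rates at each degree sequence).** *Let $d$ be a degree sequence whose MLE exists, with margins $\nu_1,\nu_2$.*

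1. *If $\varepsilon\nu_1\ge\log^8n$, then*
$$\frac{c}{\varepsilon\nu_1}\le R^*_{\rm all}(d)\le\frac{C\log^4n}{\varepsilon\nu_1}.$$
2. *If $\varepsilon\nu_2\ge\log^8n$, then*
$$\frac{c}{\varepsilon\nu_2}\le R^*_{\rm node}(d)\le\frac{C\log^3n}{\varepsilon\nu_2}.$$

*The upper bounds are attained by $\tilde\beta$ and $\hat\beta_{KS}$ respectively, with probability $1-O(n^{-2})$.*

### 4.3. Estimating β

**Theorem 3 (Optimal rates at each parameter).** *Let $\beta\in\mathbb R^n$ have margins $\nu_1,\nu_2$.*

1. *If $\varepsilon\nu_1\ge\log^8n$, then*
$$c\Big(\frac1{\sqrt{\nu_1}}+\frac1{\varepsilon\nu_1}\Big)\le R_{\rm all}(\beta)\le C\Big(\frac{\log^{3/2}n}{\sqrt{\nu_1}}+\frac{\log^4n}{\varepsilon\nu_1}\Big).$$
*The upper bound is attained by $\tilde\beta$ with probability $1-O(n^{-2})$.*
2. *If $\varepsilon\nu_2\ge\log^8n$, then with probability $1-O(n^{-2})$,*
$$\Delta(\hat\beta_{KS},\beta)\le C\Big(\frac{\log^{3/2}n}{\sqrt{\nu_1}}+\frac{\log^3n}{\varepsilon\nu_2}\Big).$$
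3. *If $\nu_1\ge9$, then with probability at least $c$,*
$$\Delta(\hat\beta_{KS},\beta)\ge\min\Big\{\frac12,\frac1{12\,\varepsilon\nu_2}\Big\}.$$

**Remarks.**

1. The lower bounds on $R$ and $R^*$ allow the mechanism to be tailored to $d$ or β. The two estimators use no such knowledge.
2. The lower bound $c/\sqrt{\nu_1}$ holds without privacy. For fixed ε, privacy therefore costs at most logarithmic factors at every β covered by part 1.
3. By Theorem 2, no other processing of the noisy degrees recovers the MLE substantially better than $\hat\beta_{KS}$. Any larger gain requires a different release.

## 5. Core–periphery graphs and the limit of additive noise

Call $u\in\{-1,1\}^n$ *balanced* if the core $S=\{u_i=1\}$ and the periphery $T=\{u_i=-1\}$ each have at least $n/3$ nodes. Consider $\beta=Lu$ with $L\ge0$, and put
$$m(L)=n^2e^{-2L}.$$

Pairs between $S$ and $T$ are edges with probability $1/2$, so every degree has variance at least $n/12$. Call a pair *exceptional* if it is a non-edge inside $S$ or an edge inside $T$. Only the exceptional pairs carry information on $L$, and their expected number is at most $m(L)$. When $\log^3n\le m(L)\le n$, equation (2.1) and Lemma 6 below give $\nu_1\approx m(L)$ and $\nu_2\approx m(L)/\sqrt n$, up to a factor $O(\log n)$.

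**Theorem 4 (Failure of noisy degrees).** *Let $L\ge0$ and $m=m(L)$.*

1. *Let $\delta=c\min\{1,\sqrt n/(\varepsilon m)\}$. For every nodewise release and every balanced $u$, the laws of the release under $Lu$ and $(L+\delta)u$ are within $0.1$ in total variation. In particular, $R_{\rm node}(Lu)\ge\delta/2$ if $L\le\log n$.*
2. *For every additive release there is a balanced $u$ such that, for every $L'\ge L$, the two error probabilities of any test of $Lu$ against $L'u$ based on the release sum to at least*
$$e^{-\varepsilon}-Cm/\sqrt n .$$

For example, take $m=n$ and $\varepsilon=n^{-1/2}$. Then $R_{\rm node}(Lu)\ge c$, whereas $\tilde\beta$ has error $n^{-1/2}$ up to logarithms. Conversely, since $\nu_2\ge\nu_1/\sqrt n$, Theorem 3 rules out a larger polynomial improvement on $\hat\beta_{KS}$ wherever its part 2 applies.

**Corollary 1 (Thresholds for consistency).** *Fix $\gamma>0$, let $1/\log n\le\varepsilon\le1$, and put*
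$$\Theta_n(\gamma)=\{\beta:\|\beta\|_\infty\le\gamma\log n,\ v\ge\log^{11}n\}.$$
*Call an estimator consistent if its $\ell_\infty$ error tends to zero in probability, uniformly over $\Theta_n(\gamma)$.*

1. *If $\gamma<3/4$, then $\hat\beta_{KS}$ is consistent. If $\gamma>3/4$, no estimator based on a nodewise release or on an additive release is consistent.*
2. *If $\gamma<1$, then $\tilde\beta$ is consistent. If $\gamma>1$, no estimator is consistent, even without privacy.*

## 6. Conclusions and future work

The inequalities that decide whether the MLE exists also determine, together with the degree variances, the cost of privacy. An optimal mechanism pays according to the $\ell_1$ distance to the boundary, and independent noise pays according to the $\ell_2$ distance. Correlating the noise in advance does not move the threshold for consistency. Aligning it with the order of the degrees does.

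Some questions remain open. We have not optimized the logarithmic factors. For arbitrary post-processing of noisy degrees, our lower bound holds at every sequence covered by Theorem 2 when the target is the MLE. When the target is β, we prove it only on the core–periphery family. Our lower bounds for restricted releases do not cover independent noise added to $\bar d$, and we have considered only pure differential privacy.

## 7. Proofs

We repeatedly use
$$\tfrac14e^{-|\theta_{ij}|}\le w_{ij}\le\min(p_{ij},1-p_{ij})\le e^{-|\theta_{ij}|},$$
and the fact that $\log\sigma$, $\log(1-\sigma)$ and $\log\sigma'$ are 1-Lipschitz. The Fisher information
$$V=\sum_{i<j}w_{ij}(e_i+e_j)(e_i+e_j)^\top$$
is positive definite. For $u\in\mathcal U$, let $\operatorname{cap}(u)=\sum_{i<j}w_{ij}|u_i+u_j|$. By (2.1),
$$\operatorname{cap}(u)\le s_u(\mu),\qquad \operatorname{cap}(e_i)=v_i.\tag{7.1}$$

### 7.1. Two consequences of a large margin

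**Lemma 1.** *Suppose $\nu_1(\beta)\ge1$ and $\delta=\Delta(\beta,\beta')\le1/2$. Then $\nu_q(\beta')\ge\nu_q(\beta)/3$ for $q=1,2$. Moreover, for $u\in\mathcal U$,*
$$|\langle u,\mu(\beta')-\mu(\beta)\rangle|\le6\delta\operatorname{cap}(u)+n^{-5},\tag{7.2}$$
*where $\operatorname{cap}$ is evaluated at β.*

*Proof.* Truncating $\theta_{ij}$ changes each of $p_{ij}$, $1-p_{ij}$ and $w_{ij}$ by at most $\eta=n^{-\log n}$. The truncated log-odds at β and $\beta'$ differ by at most $2\delta\le1$. Hence $|p'_{ij}-p_{ij}|\le6\delta w_{ij}+5\eta$, which gives (7.2).

Each of the three quantities at β is also at most $e$ times its value at $\beta'$, plus $4\eta$. By (2.1), $\nu_q(\beta)\le e\,\nu_q(\beta')+4n^2\eta$. Since $\nu_q(\beta)\ge n^{-1/2}$, the first claim follows. ∎

In the rest of this subsection and the next, $\beta_1\ge\dots\ge\beta_n$ and $L=\|\beta\|_\infty$. For real $t$, define the rank-one kernel
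$$a_t(i,j)=e^{-|\beta_i-t|}e^{-|\beta_j+t|},\qquad a(t)=\sum_{i,j}a_t(i,j).$$
It satisfies $a(-t)=a(t)$ and
$$a_t(i,j)\le e^{-|\theta_{ij}|},\qquad\int_{\mathbb R}a_t(i,j)\,dt=(1+|\theta_{ij}|)e^{-|\theta_{ij}|}.$$
Let $\mathbb E_t$ denote expectation over a pair $(I,J)$ with law $a_t/a(t)$. Under this law $I$ and $J$ are independent.

For $t=0$ or $0<t<L$, let $u^t\in\mathcal U$ correspond to $S=\{\beta_i\ge t\}$ and $T=\{\beta_i<-t\}$. If $i\in S$ and $j\notin T$, then $1-p_{ij}\le e^{-\theta_{ij}}=a_t(i,j)$. If $i\notin S$ and $j\in T$, then $p_{ij}\le e^{\theta_{ij}}=a_t(i,j)$. Summing over these ordered pairs and using (2.1) gives
$$a(\pm t)\ge s_{u^t}(\mu)\ge\max\{\kappa_1,\ \kappa_2\|u^t\|_2\}.\tag{7.3}$$

Define
$$\|x\|_*=\sum_{i,j}(1+|\theta_{ij}|)e^{-|\theta_{ij}|}|x_i+x_j|,\qquad \|x\|_{BV}=|x_n|+\sum_{i<n}|x_i-x_{i+1}|.$$
Note that $\|x\|_\infty\le\|x\|_{BV}$.

**Lemma 2.** *For every $x\in\mathbb R^n$,*
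$$\|x\|_{BV}\le\frac{C\|x\|_*}{\min(v,\kappa_1)},\qquad\|x\|_2\le\frac{C\|x\|_*}{\min(v,\kappa_2)},\qquad\sum_ie^{-|\beta_i|}|x_i|\le\frac{C\|x\|_*}{\sqrt{\kappa_1}}.$$

*Proof.* Put $F(t)=a(t)\,\mathbb E_t|x_I+x_J|$. Then $F(t)\le\|x\|_*$ and $\int F=\|x\|_*$.

The function $f(t)=-\mathbb E_tx_J$ is Lipschitz, with $f'(t)=\operatorname{Cov}_t(x_J,\operatorname{sign}(\beta_J+t))$ almost everywhere. If $J'$ is an independent copy of $J$, then
$$|f'(t)|\le\mathbb E_t|x_J-x_{J'}|\le2F(t)/a(t).$$
At $t=0$ the indices $I$ and $J$ have the same law, so $2|f(0)|\le F(0)/a(0)$.

The residual $\zeta_i=x_i-f(\beta_i)$ is the average of $x_i+x_j$ over $j$ with weights $e^{-|\theta_{ij}|}$. These weights sum to at least $v$, so $\|\zeta\|_1\le\|x\|_*/v$. Now write
$$x=\zeta+f(0)\mathbf 1+\int_0^Lf'(t)\mathbf 1_{\{\beta_i>t\}}\,dt-\int_{-L}^0f'(t)\mathbf 1_{\{\beta_i<t\}}\,dt .$$
Each indicator vector has $BV$ norm at most 2 and Euclidean norm at most $\|u^{|t|}\|_2$. Also $\|\mathbf 1\|_2=\|u^0\|_2$. The triangle inequality and (7.3) give the first two bounds.

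For the third, use $2|x_I|\le|x_I+x_J|+|x_I+x_{J'}|+|x_J+x_{J'}|$ at $t=0$. Since $\sum_ie^{-|\beta_i|}=\sqrt{a(0)}$, this gives $\sum_ie^{-|\beta_i|}|x_i|\le\frac32F(0)/\sqrt{a(0)}$. ∎

### 7.2. Proof of Theorem 1

For all $k,l$, put
$$g^{kl}=V^{-1}(e_k+e_l),\qquad\omega_{kl}=1+|\theta_{kl}|/\log^2n .$$

**Lemma 3.** *If $\nu_1\ge\log^5n$, then $\|g^{kl}\|_*\le C\omega_{kl}\log^2n$. Consequently,*
$$\|g^{kl}\|_{BV}\le\frac{C\omega_{kl}\log^2n}{\nu_1},\qquad\|g^{kl}\|_2\le\frac{C\omega_{kl}\log^2n}{\nu_2}.\tag{7.4}$$

*Proof.* For each node $i$, place a red point at $\beta_i$ and a blue point at $-\beta_i$ on the real line. For all $i,j$, including $i=j$, join red $i$ to blue $j$ by a link of conductance $w_{ij}$. Its length is $|\theta_{ij}|$.

Send a unit current from red $k$ to blue $l$. Let $X_i$ and $Y_j$ be the red and blue potentials, and put
$$F_1(t)=a(t)\,\mathbb E_t|X_I-Y_J|,\qquad F_2(t)=a(t)\,\mathbb E_t(X_I-Y_J)^2 .$$
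We show that $F_1$ is bounded everywhere and negligible far from the two terminals.

*Step 1: $F_1\le64$.* Fix a level $b$. The net current leaving the set of points with potential greater than $b$ is at most 1, and every link leaving this set carries current outward. The same holds for the points with potential at least $b$. So the links whose end potentials have $b$ weakly between them carry total current at most 2. Since $a_t(i,j)\le4w_{ij}$,
$$a(t)\,\mathbb E_t\big[|X_I-Y_J|;\ b\text{ lies between }X_I\text{ and }Y_J\big]\le8.$$

Take $b$ to be a median of $Y_J$. By independence, the expectation is at least $\frac12\mathbb E_t|X_I-b|$, so $a(t)\mathbb E_t|X_I-b|\le16$. Likewise $a(t)\mathbb E_t|Y_J-b'|\le16$ for a median $b'$ of $X_I$. Finally $|b-b'|\le2\mathbb E_t|X_I-b|$. The triangle inequality gives $F_1(t)\le64$.

*Step 2: a crude bound.* By (7.3) and continuity, $a(t)\ge1$ on $[-L,L]$. Each of the two factors of $a(t)$ is at most $n$, and hence at least $1/n$. So every $t\in[-L,L]$ is within $2\log n$ of a point of each color. In particular, $L\le2n\log n$.

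Applying this at midpoints shows that consecutive red points have a common blue neighbor within distance $4\log n$. Every blue point also has a red neighbor within that distance. Thus the links of conductance at least $n^{-4}/4$ connect the network, and the effective resistance between the terminals is at most $8n^5$. This number bounds every potential difference, and also the total energy $\sum_{i,j} w_{ij}(X_i-Y_j)^2$.

*Step 3: decay away from the terminals.* We use the classical hole-filling argument from elliptic regularity. Let $\mathcal E(t)$ be the energy of the links with both ends strictly to the right of $t$. Let $t\ge t_0=\max(\beta_k,-\beta_l)$, so that there is no terminal to the right of $t$.

Multiply Kirchhoff's law at each point to the right of $t$ by its potential minus $b=\mathbb E_tX_I$, and sum. This expresses $\mathcal E(t)$ as a sum over the links crossing $t$. Such links have $w_{ij}\le a_t(i,j)$, so
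$$\mathcal E(t)\le a(t)\,\mathbb E_t\big[(|X_I-b|+|X_I-Y_J|)\,|X_I-Y_J|\big]\le2F_2(t).$$
The last inequality uses Cauchy–Schwarz and $\operatorname{Var}_tX_I\le\mathbb E_t(X_I-Y_J)^2$.

Let $D=21\log n$. A link with an end outside $(t-D,t+D]$ has $a_t(i,j)\le n^{-21}$. By Step 2,
$$F_2(t)\le4[\mathcal E(t-D)-\mathcal E(t+D)]+64n^{-9}.$$
Since $\mathcal E$ is nonincreasing, the last two displays give
$$\mathcal E(t+D)\le\tfrac89\,\mathcal E(t-D)+15n^{-9}.$$

After $O(\log n)$ iterations, we obtain $F_2(t)\le Cn^{-9}$ for all $t\ge t_0+C\log^2n$. For these $t$, $F_1(t)\le\sqrt{a(t)F_2(t)}\le Cn^{-7/2}$. For $t>L$ we have $F_1(t)=e^{-2(t-L)}F_1(L)$. The same arguments apply to the left of both terminals. Together with Step 1 and $L\le2n\log n$, this gives
$$\int F_1(t)\,dt\le C(|\theta_{kl}|+\log^2n)=C\omega_{kl}\log^2n .$$

*Step 4: return to $V$.* Put $x^{kl}=X-Y$ and $V^\circ=V+2\operatorname{diag}(w_{ii})$. Subtracting Kirchhoff's laws at red $i$ and blue $i$ gives $V^\circ x^{kl}=e_k+e_l$. Since $x^{kl}_i+x^{kl}_j=(X_i-Y_j)+(X_j-Y_i)$, we have $\|x^{kl}\|_*\le2\int F_1$.

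For $g=g^{kl}$, applying $V^\circ$ to both sides verifies that
$$g=x^{kl}+\sum_iw_{ii}\,g_i\,x^{ii}.$$
Now $w_{ii}\omega_{ii}\le Ce^{-|\beta_i|}$, so the third bound of Lemma 2 yields
$$\|g\|_*\le C\omega_{kl}\log^2n+\frac{C\log^2n}{\sqrt{\nu_1}}\|g\|_* .$$
The last coefficient is at most $1/2$. This proves the first claim, and (7.4) follows from Lemma 2. ∎

For $r\in\mathbb R^n$, define the linearized error
$$\rho(r)=\max_{k,l}|\langle g^{kl},r\rangle|/\omega_{kl}.$$

**Lemma 4.** *If $\nu_1\ge\log^5n$ and $\rho=\rho(r)\le c/\log^2n$, then $\hat\beta(\mu+r)$ exists and $\Delta(\hat\beta(\mu+r),\beta)\le3\rho$.*

*Proof.* Let $\mathcal K$ be the compact convex set of $x$ with $|x_i+x_j|\le2\rho\omega_{ij}$ for all $i,j$. Put
$$Q_{ij}(x)=\sigma(\theta_{ij}+x_i+x_j)-p_{ij}-w_{ij}(x_i+x_j).$$
Then $\mu(\beta+x)=\mu+r$ exactly when $x$ is a fixed point of
$$\Phi(x)=V^{-1}\Big(r-\sum_{i<j}Q_{ij}(x)(e_i+e_j)\Big).$$

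On $\mathcal K$, Taylor's theorem gives
$$|Q_{ij}|\le2\rho^2\omega_{ij}^2e^{-|\theta_{ij}|+2\rho\omega_{ij}}\le C\rho^2\big(e^{-|\theta_{ij}|}+n^{-2}\big).$$
For the second inequality, treat $|\theta_{ij}|\le\log^2n$ and $|\theta_{ij}|>\log^2n$ separately. By Lemma 3,
$$|\Phi(x)_k+\Phi(x)_l|\le\rho\omega_{kl}+C\rho^2(\|g^{kl}\|_*+\|g^{kl}\|_\infty)\le2\rho\omega_{kl}.$$
So Φ maps $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point $x\in\mathcal K$.

If $|\theta_{ij}|\le2\log^2n$, then $|x_i+x_j|\le6\rho$. Otherwise $|x_i+x_j|\le|\theta_{ij}|/2$, and the truncated log-odds do not change. Hence $\Delta(\beta+x,\beta)\le3\rho$. ∎

We can now prove Theorem 1.

*Part 1.* Summation by parts gives $|\langle g,r\rangle|\le t\|g\|_{BV}$. By (7.4), $\rho(r)\le Ct\log^2n/\nu_1$, and Lemma 4 applies.

*Part 2.* For $g=g^{kl}$, the variable $\langle g,d-\mu\rangle$ is a sum of independent centered terms bounded by $2\|g\|_\infty$. Its variance is $g^\top Vg=g_k+g_l\le2\|g\|_\infty$. Bernstein's inequality, (7.4) and a union bound give $\rho(d-\mu)\le C\sqrt{\log^3n/\nu_1}$ with probability at least $1-n^{-2}$. Lemma 4 applies again. ∎

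### 7.3. Proof of Theorem 2

By Lemma 1, the margins decrease by a factor of at most 3 on $B(\hat\beta(d))$. It therefore suffices to prove the upper bounds at a single sequence $d$, under the hypotheses weakened by a constant factor. Write $\beta=\hat\beta(d)$.

*Upper bound for $\tilde\beta$.* Discrete Laplace variables are subexponential. By Bernstein's inequality, with probability $1-O(n^{-2})$,
$$\max_k\Big|Y_k-\sum_{i\le k}\bar d_i\Big|\le C\log^2n/\varepsilon,$$
and every noise variable in step 1 has absolute value at most $\tau=C\log n/\varepsilon$. Let $\bar\beta=\hat\beta(\bar d)$. Theorem 1 gives $\Delta(\hat\beta(y),\bar\beta)\le C\log^4n/(\varepsilon\nu_1)$.

Since $\tilde\beta_i=\hat\beta(y)_{\pi(i)}$, it remains to compare $\bar\beta_{\pi(i)}$ with $\beta_i$. Sorting does not increase $\ell_\infty$ distances, so $|\bar d_{\pi(i)}-d_i|\le2\tau$. For any two nodes $i,k$,
$$|d_k-d_i|=\sum_{j\ne i,k}|p_{kj}-p_{ij}|\ge\big(1-e^{-|\beta_k-\beta_i|}\big)(v_i-\tfrac14).$$
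Hence $|\bar\beta_{\pi(i)}-\beta_i|\le C\tau/v$, which completes the bound.

*Upper bound for $\hat\beta_{KS}$.* Bernstein's inequality gives $|\langle g^{kl},\xi\rangle|\le C\|g^{kl}\|_2\log n/\varepsilon$ for all $k,l$, with probability $1-O(n^{-2})$. On this event, (7.4) shows that
$$\rho(\xi+f)\le C\log^3n/(\varepsilon\nu_2)\qquad\text{whenever }\|f\|_1\le1.$$
By Lemma 4, every such $z+f$ is in the interior of the polytope and has the claimed error. One of $z$ and $z+e_1$ has even sum and is therefore graphical. So $\hat d=z+f$ for such an $f$.

*Lower bound for all mechanisms.* Let $G$ realize $d$, and put $k=\lceil1/\varepsilon\rceil$. We change $k$ pairs of $G$.

- If $\nu_1=s_u(d)$, apply (2.1) to the adjacency matrix. At least $\nu_1/2\ge k$ pairs contribute to the sum. Flip $k$ of them.
- If $\nu_1=v_i$, then $d_i\ge v_i\ge k$. Delete $k$ edges at node $i$, and put $u=e_i$.

In both cases the new sequence $d'$ satisfies $|\langle u,d'-d\rangle|\ge k$ and $\|d'-d\|_1\le2k$, and $\operatorname{cap}(u)\le\nu_1$. By Theorem 1, $\hat\beta(d')$ exists and lies in $B(\beta)$. By (7.2), its distance from β is at least $k/(7\nu_1)$.

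An estimator with error below half this distance would give some event probability at least $0.9$ on one graph and at most $0.1$ on the other. This contradicts privacy, because $e^{k\varepsilon}\le e^2<9$.

For nodewise releases we need the following lemma. Its proof is the usual second-moment calculation for a mixture.

**Lemma 5.** *Let $h=\sum_aB_a(e_{i_a}+e_{j_a})$, where the $B_a$ are independent Bernoulli variables and $i_a\ne j_a$. Put $\lambda=\mathbb Eh$. Let $W$ be a random integer vector with $|W_i|\le h_i$ for all $i$. If $\varepsilon\|\lambda\|_2\le c$, then the laws of a nodewise release at a fixed input $d$ and at the random input $d+W$ are within $0.1$ in total variation. Here inputs outside $\{0,\dots,n-1\}$ are truncated to that range.*

*Proof.* Let $(W',h')$ be an independent copy of $(W,h)$. Let $\ell_i$ and $\ell_i'$ be the likelihood ratios of coordinate $i$ at $d_i+W_i$ and $d_i+W'_i$, relative to $d_i$. They have mean one, and their logarithms are bounded in absolute value by $s=\varepsilon h_i$ and $s'=\varepsilon h_i'$. Therefore, taking expectation under input $d_i$,
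$$\mathbb E[\ell_i\ell_i']\le\min\big\{1+(e^s-1)(e^{s'}-1),\ e^{\min(s,s')}\big\}\le e^{3s'\min(s,1)}.$$
It follows that the $\chi^2$ divergence of the mixture satisfies
$$1+\chi^2\le\mathbb E\exp\Big(\sum_i3\varepsilon\min(\varepsilon h_i,1)\,h_i'\Big).$$

For $b\in[0,3]^n$ we have $\mathbb Ee^{\langle b,h\rangle}\le e^{70\langle b,\lambda\rangle}$, since $e^x-1\le70x$ on $[0,6]$. Apply this first to $h'$, and then to $h$ with $b=210\varepsilon^2\lambda$:
$$1+\chi^2\le\mathbb Ee^{210\varepsilon^2\langle\lambda,h\rangle}\le e^{14700\,\varepsilon^2\|\lambda\|_2^2}.$$
The claim follows for small $c$. ∎

*Lower bound for nodewise releases.* Let $u$ attain $\kappa_2$, and put $N=\|u\|_2^2$. If $\nu_2=v$, or if $N$ is below a large constant $N_0$, then $\nu_1\le\sqrt{N_0}\,\nu_2$ and the bound for all mechanisms suffices. So assume $\nu_2=s_u(d)/\sqrt N$ and $N\ge N_0$.

Choose $\lfloor N/2\rfloor$ disjoint pairs in the support of $u$. Give each pair an independent binomial count with mean $c_0/(\varepsilon\sqrt N)$, where $c_0\le1$ is the constant of Lemma 5. Let $h_i$ be the count of the pair containing $i$, or zero if there is none, and put $W_i=u_ih_i$. Then $\varepsilon\|\lambda\|_2\le c_0$, so the releases at $d$ and $d+W$ are within $0.1$ in total variation.

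For fixed $g$, the variable $\langle g,W\rangle$ has mean at most $\|g\|_2/\varepsilon$ in absolute value and variance at most $2\|g\|_2^2/\varepsilon$. Its independent summands are bounded by $2\|g\|_2$. Bernstein's inequality and (7.4) give $\rho(W)\le C\log^3n/(\varepsilon\nu_2)$ with probability at least $1-n^{-2}$. On this event, Lemma 4 shows that $\hat\beta(d+W)$ exists and lies in $B(\beta)$. Also $d+W$ is graphical, because $W$ has even sum.

The variable $\langle u,W\rangle=\sum_ih_i$ is twice a sum of independent Bernoulli variables whose total mean is at least $c_0\sqrt N/(3\varepsilon)$. For large $N_0$, Chebyshev's inequality gives $\langle u,W\rangle\ge c_0\sqrt N/(3\varepsilon)$ with probability at least $0.95$. When both events hold, (7.1) and (7.2) give
$$\Delta(\hat\beta(d+W),\beta)\ge\frac{c_0}{20\,\varepsilon\nu_2}.$$

Suppose an estimator had error $t$ below half this value. It would be within $t$ of β with probability at least $0.9$ at $d$, and with probability at most $0.2$ at $d+W$. This contradicts the total variation bound. ∎

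### 7.4. Proof of Theorem 3

*Upper bounds.* By Theorem 1, with probability at least $1-n^{-2}$ the MLE is within $C\sqrt{\log^3n/\nu_1}$ of the true parameter. By Lemma 1, its margins are then at least $\nu_q/9$, for any true parameter in $B(\beta)$. The upper bounds of Section 7.3 and the triangle inequality prove the upper bounds in parts 1 and 2.

*Lower bound in part 1.* By (7.1), there is $u\in\mathcal U$ with $\operatorname{cap}(u)\le\nu_1$. Put
$$\beta'=\beta+\delta u,\qquad\delta=\tfrac1{10}\max\{\nu_1^{-1/2},(\varepsilon\nu_1)^{-1}\}.$$
Lemma 2 gives $\|u\|_*\ge c$. So some pair has $u_i+u_j\ne0$ and $|\theta_{ij}|\le\log^2n-1$. Thus $\delta/2\le\Delta(\beta,\beta')\le\delta$.

The Kullback–Leibler divergence between the two graph laws is at most $3\delta^2\nu_1$. The two graphs can also be coupled to differ in at most $3\delta\nu_1$ edges on average, and each edge changes the law of a private output by at most ε in total variation. By Pinsker's inequality and this coupling, the output laws are within
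$$\min\{2\delta\sqrt{\nu_1},\ 3\varepsilon\delta\nu_1\}\le0.3$$
in total variation. Hence $R_{\rm all}(\beta)\ge\delta/4$.

*Part 3.* Choose $u\in\mathcal U$ with $\operatorname{cap}(u)\le\nu_2\|u\|_2$. Suppose $\delta=\Delta(\hat\beta_{KS},\beta)\le1/2$. By Lemma 1, $\hat d$ is at $\ell_1$ distance at least 3 from the boundary. If $\|z-\hat d\|_1\ge2$, two unit steps from $\hat d$ toward $z$ would give a closer graphical sequence. So $\|z-\hat d\|_1\le1$, and (7.2) gives
$$|\langle u,z-\mu\rangle|\le2+6\delta\nu_2\|u\|_2 .$$

The variable $\langle u,\xi\rangle$ is symmetric and independent of $d$. Its variance is
$$\frac{\|u\|_2^2}{2\sinh^2(\varepsilon/4)}\ge\frac{7\|u\|_2^2}{\varepsilon^2},$$
and its fourth moment is at most $C$ times its squared variance. By the Paley–Zygmund inequality and symmetry, $|\langle u,z-\mu\rangle|\ge2.5\|u\|_2/\varepsilon$ with probability at least $c$. On that event, either $\delta>1/2$ or $\delta\ge1/(12\varepsilon\nu_2)$. ∎

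### 7.5. Proof of Theorem 4

*Part 1.* A pair within $S$ or within $T$ is exceptional with probability $q=\sigma(-2L)$ under $Lu$, and with probability $q'=\sigma(-2L-2\delta)$ under $(L+\delta)u$. Draw a graph from the latter model. Make each of its other same-side pairs exceptional, independently, with probability
$$\frac{q-q'}{1-q'}\le4\delta e^{-2L}.$$
The result follows the model $Lu$. Conditionally on the first graph, Lemma 5 applies, because $\|\lambda\|_2\le4\delta m/\sqrt n$. Averaging over the first graph proves the claim.

*Part 2.* We first find a direction $u$ in which the noise is nearly invariant under small shifts. We then show that such a shift looks like the removal of one exceptional pair.

*Step 1: choice of $u$.* For $b=\pm(e_i+e_j)$ with $i\ne j$, take the minimum of the laws of $Z$ and $Z-b$, and let $\tau_b$ be its density with respect to the law of $Z$. Privacy gives $e^{-\varepsilon}\le\tau_b\le1$. Translating this minimum by $b$ gives the minimum of the laws of $Z+b$ and $Z$. So for bounded measurable Ψ,
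$$\mathbb E[\tau_b(Z)\Psi(Z+b)]=\mathbb E[\tau_{-b}(Z)\Psi(Z)].$$

Let $M=\lfloor n/2\rfloor$. For $a\le M$, choose the signs $u_{2a-1}=u_{2a}$ independently and uniformly. Put $u_n=1$ if $n$ is odd, and put $b_a=u_{2a}(e_{2a-1}+e_{2a})$. Given $Z$, the terms $\tau_{b_a}(Z)-\tau_{-b_a}(Z)$ are independent, symmetric and bounded by 1. By Markov's inequality, at least half of the choices of $u$ satisfy
$$\mathbb E\Big|\frac1M\sum_a\big(\tau_{b_a}(Z)-\tau_{-b_a}(Z)\big)\Big|\le\frac2{\sqrt M}.$$
All but a vanishing fraction of the choices are balanced. Fix $u$ with both properties. Then
$$\Big|\frac1M\sum_a\mathbb E\big[\tau_{b_a}(Z)\{\Psi(Z)-\Psi(Z+b_a)\}\big]\Big|\le\frac{2\|\Psi\|_\infty}{\sqrt M}.\tag{7.5}$$

*Step 2: shifts orthogonal to $u$ are hidden.* Let $d^B$ be the degree vector of the edges between $S$ and $T$. We claim that
$$\operatorname{TV}(d^B,d^B+x)\le C\|x\|_1/\sqrt n\qquad\text{for }x\in\mathbb Z^n\text{ with }\langle u,x\rangle=0.\tag{7.6}$$
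Fix a matching of $\lceil n/3\rceil$ pairs between $S$ and $T$. Write $d^B=d'+d''$, where $d'$ counts edges in the matching and $d''$ counts the others. These vectors are independent.

First let $i,i'$ be on the same side. Consider the nodes $j$ on the other side that are matched to neither. For each such $j$, condition on the number of edges among $ij$ and $i'j$. Condition also on all remaining edges. Let $N$ be the number of these $j$ having exactly one of the two edges.

The only remaining randomness is a $\operatorname{Bin}(N,1/2)$ split of these edges between $i$ and $i'$. Shifting the split by one costs at most $C(N+1)^{-1/2}$ in total variation. Since $N$ is binomial with at least $n/3-2$ fair trials, shifting $d''$ by $e_i-e_{i'}$ costs at most $C/\sqrt n$.

Next let $i\in S$ and $j\in T$. Add a uniformly chosen absent edge of the matching; one exists except with probability at most $2^{-n/3}$. This changes the law of $d'$ by at most $C/\sqrt n$, again by shifting a binomial. Conditionally on $d'$ and the chosen edge, two same-side shifts of $d''$ move the increments from its ends to $i$ and $j$. Thus shifting $d^B$ by $\pm(e_i+e_j)$ also costs at most $C/\sqrt n$.

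Every $x$ in (7.6) is a sum of $\|x\|_1/2$ shifts of these two kinds, which proves the claim.

*Step 3: telescoping.* Let $K$ be the number of exceptional pairs. Given $K=k$, they form a uniform $k$-set of same-side pairs, independent of $d^B$, whatever the value of $L$. For a test $\varphi:\mathbb R^n\to[0,1]$, put
$$\psi_k(\zeta)=\mathbb E[\varphi(d+\zeta)\mid K=k].$$

Couple $K=k$ with $K=k-1$ by removing a uniformly chosen pair $\{i,j\}$ from the exceptional set. This adds $u_i(e_i+e_j)$ to $d$. The vector $b_a-u_i(e_i+e_j)$ is orthogonal to $u$ and has $\ell_1$ norm at most 4. By (7.6), for all ζ and $a$,
$$|\psi_k(\zeta+b_a)-\psi_{k-1}(\zeta)|\le C/\sqrt n .$$
For $\Psi=\psi_1+\dots+\psi_k$, it follows that
$$\Psi(\zeta)-\Psi(\zeta+b_a)=\psi_k(\zeta)-\psi_0(\zeta)+O(k/\sqrt n).$$

Put $\tau=M^{-1}\sum_a\tau_{b_a}$, which takes values in $[e^{-\varepsilon},1]$. Since $\|\Psi\|_\infty\le k$, (7.5) gives
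$$\big|\mathbb E[\tau(Z)\{\psi_k(Z)-\psi_0(Z)\}]\big|\le Ck/\sqrt n .$$
Under both hypotheses $\mathbb EK\le m$. Averaging over $K$, the two expectations of $\tau(Z)\varphi(d+Z)$ therefore differ by at most $Cm/\sqrt n$. Hence
$$\mathbb E_L\varphi+\mathbb E_{L'}(1-\varphi)\ \ge\ \mathbb E_L[\tau\varphi]+\mathbb E_{L'}[\tau(1-\varphi)]\ \ge\ e^{-\varepsilon}-Cm/\sqrt n .\qquad∎$$

### 7.6. Proof of Corollary 1

**Lemma 6.** *If $\|\beta\|_\infty\le L$ and $m=n^2e^{-2L}\ge\log^3n$, then*
$$\nu_1\ge\frac{c\min(v,m)}{\log n},\qquad\nu_2\ge\frac{c\min(v,m/\sqrt n)}{\log n}.$$

*Proof.* For $|t|\le L$, Cauchy–Schwarz gives
$$a(t)\ge\Big(\sum_ie^{-\max(|\beta_i|,|t|)}\Big)^2\ge m .$$
The proof of Lemma 2 uses $\kappa_1$ and $\kappa_2$ only through the lower bound on $a(t)$ in (7.3). That lemma therefore holds with $m$ and $m/\sqrt n$ in their place.

Let $u\in\mathcal U$, and note that $L\le\log n$. Separating the diagonal terms and using the third bound of that lemma,
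$$\|u\|_*\le(1+2L)\Big(8s_u(\mu)+2\sum_ie^{-2|\beta_i|}|u_i|\Big)\le C\log n\,\big(s_u(\mu)+\|u\|_*/\sqrt m\big).$$
Thus $\|u\|_*\le Cs_u(\mu)\log n$. The first two bounds, applied to $x=u$, now give the result. ∎

On $\Theta_n(\gamma)$, Lemma 6 gives $\varepsilon\nu_2\ge c\log^9n$ if $\gamma<3/4$, and $\varepsilon\nu_1\ge c\log^9n$ if $\gamma<1$. On this set Δ equals the $\ell_\infty$ error whenever it is below 1. Both consistency claims follow from Theorem 3.

For the converses, put $L=\gamma\log n-1$. For balanced $u$, every parameter $L'u$ with $L\le L'\le L+1$ lies in $\Theta_n(\gamma)$.

If $\gamma>3/4$, then $m(L)=o(\sqrt n)$. For either kind of release, Theorem 4 provides two such parameters, a constant distance apart, that cannot be tested with vanishing error.

If $\gamma>1$, then $m(L)\to0$. Under both $Lu$ and $(L+1)u$ there are no exceptional pairs with probability tending to one, and the two graph laws agree conditionally on that event. So no estimator is consistent. ∎
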